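# Policy Φ-Regret with Bandit Feedback: from $\sqrt T$ to $T^{2/3}$ through Every Rational Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy $\Phi$-regret compares a player's loss with the loss it would have suffered had a transformation from a family $\Phi$ been applied to all of its actions, with the adversary reacting to the transformed sequence. For finitely many actions and a memory-bounded adversary, mini-batching guarantees $O(T^{2/3})$ for every $\Phi$. We ask how the optimal bandit rate depends on $\Phi$. We show that the exponent $2/3$ is optimal exactly when the smallest images generated by some subfamily of $\Phi$ form a disconnected hypergraph. If $\Phi$ is closed under composition, the minimax rate is $0$, $\tilde\Theta(\sqrt T)$ or $\tilde\Theta(T^{2/3})$, and we determine which. General families admit no such short list: every rational number strictly between $1/2$ and $2/3$ is the minimax exponent of a family of three nondecreasing maps of a finite line. We also determine the dependence on the adversary's memory, and prove that recognizing the families with exponent $2/3$ is NP-complete.

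## 1. Introduction

In the $k$-armed bandit game, a randomized player picks an action $X_t$ from a set $\mathcal X$ of size $k\ge2$ on each of $T$ rounds. Before play starts, an adversary fixes loss functions $f_t:\mathcal X^t\to[0,1]$. On round $t$ the player suffers $f_t(X_1,\dots,X_t)$ and sees only this number. The adversary is *$m$-memory-bounded* if each $f_t$ depends only on its last $m+1$ arguments.

Arora, Dekel & Tewari (2012) proposed to evaluate the player by *policy regret*, which accounts for the adversary's reaction to the competitor. Most of their paper concerns competitors that repeat one action. Their last extension concerns competitors that modify the player's own behavior. Given a nonempty family $\Phi$ of maps $\phi:\mathcal X\to\mathcal X$, the *policy $\Phi$-regret* is

$$\max_{\phi\in\Phi}\ \mathbb E\left[\sum_{t=1}^T f_t(X_1,\dots,X_t)-f_t\big(\phi(X_1),\dots,\phi(X_t)\big)\right].\tag{1}$$

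Let $R_T(\Phi,m)$ be the minimax value of Eq. (1) against $m$-memory-bounded adversaries, when the player knows $T$, $m$ and $\Phi$. Our asymptotic notation hides constants that depend on $\mathcal X$ and $\Phi$, and a tilde also hides powers of $\log T$.

When $m=0$, the swap regret algorithm of Blum & Mansour (2007) gives $O(\sqrt T)$ for every $\Phi$. For fixed $m\ge1$, mini-batching that algorithm gives $O(T^{2/3})$ for every $\Phi$ (Arora et al., 2012, Thm. 6). The second exponent is optimal for the family of constant maps. The reason is that the adversary can charge for switching actions, and a bandit player must switch in order to learn (Dekel et al., 2014).

This reasoning depends on the competitor never switching. A general transformation inherits some of the player's switches and pays for them too. For example, take $\mathcal X=\{-1,0,1\}$ and the two maps $\phi_\pm(x)=\pm(1-|x|)$. Each map turns a switch between $0$ and $\pm1$ into another such switch. A player that travels between $-1$ and $1$ by way of $0$ therefore switches no more often than its competitors. So it is natural to ask: *for which families is the exponent $2/3$ necessary, and what rates do other families have?*

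The answer depends on how the maps compose. Call $\Phi$ *balanced* if some probability distribution on $\mathcal X$ is preserved by every $\phi\in\Phi$. For a subfamily $\Psi\subseteq\Phi$, let $\langle\Psi\rangle$ be the set of all compositions of its members, including the identity. Among the sets $\omega(\mathcal X)$ with $\omega\in\langle\Psi\rangle$, those of the smallest size are the *minimal images* of $\Psi$. Call $\Psi$ *split* if there is a set $A\subset\mathcal X$ such that every minimal image lies inside $A$ or inside $A^c$, and both cases occur. For every fixed $m\ge1$ we prove the following.

- If some subfamily of $\Phi$ is split, the minimax rate is $\tilde\Theta(T^{2/3})$. Otherwise it is $O(T^{2/3-c})$ for some $c>0$ (Thm. 4).
- Suppose that $\Phi$ is closed under composition. The rate is $0$ if $\Phi$ is balanced, $\tilde\Theta(T^{2/3})$ if two of its maps have disjoint ranges, and $\tilde\Theta(\sqrt T)$ otherwise (Cor. 2).
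- For every rational $e\in(1/2,2/3)$, some family of three nondecreasing maps has rate $\tilde\Theta(T^e)$ (Thm. 5). Six actions suffice for $T^{3/5}$.

We then show that an exponent $e$ translates into the rate $\tilde\Theta(m^{1-e}T^e)$ for all $1\le m\le T$, and that detecting a split subfamily is NP-complete.

### 1.1. Related Work

The closest results are the upper bound of Arora et al. (2012) and the lower bound of Dekel et al. (2014), which followed work of Cesa-Bianchi et al. (2013) on unbounded losses. For switching costs, Gan (2026) determined the logarithmic factor, and Cesa-Bianchi et al. (2026) classified feedback graphs. Arora et al. (2018) studied policy regret in repeated games. The minimax rates in this line of work are for constant competitors. Mohri & Yang (2014) considered transformations that have memory, against losses that do not. We know of no earlier study of how the minimax value of Eq. (1) varies with $\Phi$.

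Finite partial monitoring games have only the rates $0$, $\sqrt T$, $T^{2/3}$ and $T$ (Bartók et al., 2014). Lattimore (2022) obtained a continuum of exponents by designing games with infinitely many outcomes, and the exponent $4/7$ for a finite game under Rustichini's regret. Those constructions design the losses and the signals. In our setting the feedback is ordinary bandit feedback and all memory-bounded losses are allowed. Only the competitors change.

We borrow several tools. Playing a fixed point of a learned mixture of transformations is the standard approach to $\Phi$-regret (Gordon et al., 2008), and Zhang et al. (2024) obtain approximate fixed points by averaging iterates. Delaying the updates while a Markov chain mixes comes from online Markov decision processes (Neu et al., 2010). We use the log-barrier regularizer (see Foster et al., 2016) and the multi-scale random walk of Dekel et al. (2014). Minimal images are familiar from the theory of synchronizing automata (see Trahtman, 2009). What is new is the Markov chain that the player follows, the penalties that the adversary uses, and the resulting characterizations.

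## 2. Bounding Policy Φ-Regret

Until Sec. 4 we take $m=1$ and write $R_T=R_T(\Phi,1)$ and $N=|\Phi|$. The loss on round $t$ is then a function of the pair $w_t=(X_{t-1},X_t)$, where $f_1$ ignores a dummy action $X_0$. Maps act on pairs coordinatewise, and $\phi\pi$ denotes the image of a distribution $\pi$ under $\phi$.

We begin with two negative results. The first identifies the families that require no learning.

**Theorem 1.** *If $\Phi$ is balanced, then $R_T(\Phi,m)=0$ for all $m$. Otherwise there is a constant $c>0$ such that $R_T(\Phi,m)\ge c\sqrt T$ for all $T\ge1$ and $m\ge0$.*

*Proof.* A player that draws one action from a common invariant distribution and repeats it has zero expected regret to every $\phi$. Against constant losses no player does better.

If $\Phi$ is not balanced, compactness gives $d=\min_p\max_\phi\|p-\phi p\|_1>0$. Run the player against independent Bernoulli$(1/2)$ losses, and let $p$ be the expected empirical distribution of its actions. Choose $\phi$ and $v:\mathcal X\to\{\pm1\}$ with $\langle p-\phi p,v\rangle\ge d$. Then the variable $V=\sum_t\big(v(X_t)-v(\phi X_t)\big)\in[-2T,2T]$ has mean at least $dT$.

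Now change the mean loss of each action $x$ to $1/2+\epsilon v(x)$, where $\epsilon=d/(12\sqrt T)$. The relative entropy between the two laws of the transcript is at most $4\epsilon^2T$, so their total variation distance is at most $\epsilon\sqrt{2T}\le d/8$. Under the new losses, the expected regret to $\phi$ is $\epsilon\,\mathbb E V\ge\epsilon dT/2$. □

To go beyond $\sqrt T$, the adversary must make informative switches cost the player more than they cost its competitors. For a distribution $q$ on $\Phi$ and a function $g$ of an action or of a pair, define

$$(D_qg)(w)=g(w)-\sum_\phi q(\phi)\,g(\phi w).$$

This is the one-round regret under the loss $g$, averaged over competitors. In the next theorem, $s$ is a signal whose sign the player must learn, $B$ contains the pairs that reveal the sign, and $g$ penalizes those pairs.

**Theorem 2.** *Let $T\ge2$, $C\ge1$, $d>0$, $c\in[T^{-1/2},1]$ and $\lambda\ge0$. Let $q^+,q^-$ be distributions on $\Phi$, and write $D_\pm=D_{q^\pm}$. Suppose that a set $B\subseteq\mathcal X^2$ and functions $s,v:\mathcal X\to[-C,C]$ and $g:\mathcal X^2\to[-C,C]$ satisfy:*

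1. *$s(x)=s(y)$ for all $(x,y)\notin B$;*
2. *$D_+(v+s)(y)+D_-(v-s)(y)\ge d$ for all $(x,y)\notin B$;*
3. *$D_\pm g\ge c\,\mathbf 1_B-\lambda$ on $\mathcal X^2$, for both signs.*

*Then, for constants $c_1,c_2>0$ that depend only on $C$ and $d$,*

$$R_T\ \ge\ c_1\frac{c^{1/3}T^{2/3}}{\log T}-c_2(\lambda T+1).$$

*Proof.* Let $n=\lfloor\log_2T\rfloor+1$, and let $\mathrm{pa}(t)$ be $t$ with its lowest nonzero binary digit set to zero. Put $Z_0=0$ and $Z_t=Z_{\mathrm{pa}(t)}+\xi_t$, where the $\xi_t$ are independent centered Gaussians with standard deviation $1/(8n)$. Each $Z_t$ is a sum of at most $n$ increments, and each $i$ satisfies $\mathrm{pa}(t)<i\le t$ for at most $n$ values of $t\le T$ (Dekel et al., 2014, Lemma 2). By the first fact and a union bound, $\max_t|Z_t|\le1/4$ except with probability $2Te^{-2n}\le2/T$.

Fix $\epsilon_0>0$ with $\epsilon_0(d+8C)\le1/2$ and $64C^2\epsilon_0^3\le d/4$, and set $\epsilon=\epsilon_0(c/T)^{1/3}/n$. Since $c\ge T^{-1/2}$, we have $\epsilon\le\epsilon_0c$. For a sign $\sigma$, define $f_1=1/2+Z_1$ and, for $t\ge2$,

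$$f_t(x,y)=\frac12+Z_t+\frac{g(x,y)+\epsilon\big(v(y)+\sigma s(y)\big)}{12C}.$$

The adversary uses these functions clipped to $[0,1]$. We analyze the unclipped game, letting the player clip its own observations. In either game the regret is at most $T$ in absolute value, because $Z_t$ cancels in the unclipped one. The games coincide when $\max_t|Z_t|\le1/4$, so their expected regrets differ by at most $4$.

Let $\mathbb P_\sigma$ be the law of the actions and observations under the sign $\sigma$. Let $S$ be the expected number of rounds $t\ge2$ with $w_t\in B$ under $\mathbb P_+$. Put $s_0=s_1=0$ and $s_t=s(X_t)$ for $t\ge2$. After subtracting terms known to the player, observation $t$ equals $Z_t+\sigma\epsilon s_t/(12C)$. Given the past and $X_t$, it is Gaussian with variance $(8n)^{-2}$ under either sign, and the two means differ by $\epsilon|s_t-s_{\mathrm{pa}(t)}|/(6C)\le\epsilon/3$.

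Round $t$ thus contributes at most $4\epsilon^2n^2$ to the relative entropy, and contributes nothing unless $s_t\ne s_{\mathrm{pa}(t)}$. By condition 1, the sequence $(s_t)$ changes at most $S+1$ times in expectation, and each change affects at most $n$ rounds. The chain rule and Pinsker's inequality give

$$\Delta:=\|\mathbb P_+-\mathbb P_-\|_{\mathrm{TV}}\le\sqrt{2\epsilon^2n^3(S+1)}.\tag{2}$$

Let $r_\sigma$ be the expected regret under the sign $\sigma$ to a competitor drawn from $q^\sigma$. Then

$$12C\,r_\sigma=\mathbb E_\sigma\sum_{t\ge2}\Big(D_\sigma g(w_t)+\epsilon D_\sigma(v+\sigma s)(X_t)\Big).$$

Since $|D_\sigma(v+\sigma s)|\le4C$, evaluating the second term for $\sigma=-1$ under $\mathbb P_+$ changes the right-hand side by at most $8C\epsilon T\Delta$. Conditions 2 and 3 now yield

$$12C(r_++r_-)\ \ge\ cS-2\lambda T+\epsilon d(T-1)-\epsilon(d+8C)S-8C\epsilon T\Delta .$$

We have $\epsilon(d+8C)\le c/2$. By Eq. (2) and the AM–GM inequality,

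$$8C\epsilon T\Delta\ \le\ \frac c2(S+1)+\frac{64C^2\epsilon^4n^3T^2}{c}\ \le\ \frac c2(S+1)+\frac{\epsilon dT}4 .$$

Hence $12C(r_++r_-)\ge\epsilon dT/4-2\lambda T-1$. Some choice of $\sigma$, of the walk and of $\phi$ gives expected regret at least $(r_++r_-)/2-4$ in the clipped game, which proves the claim. □

We turn to the positive result. Ordinary mini-batching repeats one action throughout a batch. Our player instead follows a Markov chain, chosen so that a random competitor almost preserves the law of two consecutive actions.

Fix $\lambda\in(0,1/2]$ and a distribution $q$ on $\Phi$. Draw $\phi_1,\phi_2,\dots$ independently from $q$, and draw an independent length $K$ with $\Pr(K=n)=\lambda(1-\lambda)^n$ for $n\ge0$. Put

$$W=\phi_1\circ\dots\circ\phi_K,\qquad I=W(\mathcal X).$$

Let $\pi_q$ be the law of $(W(U),W(U'))$, where $U,U'$ are independent uniform actions, and let $p_q$ be its marginal. Conditioning on whether $K=0$ gives

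$$\pi_q=\frac{\lambda}{k^2}+(1-\lambda)\sum_\phi q(\phi)\,\phi\pi_q .\tag{3}$$

Thus $\pi_q$ can be computed by solving a linear system. It is symmetric and positive, so $Q_q(x,y)=\pi_q(x,y)/p_q(x)$ is a reversible transition matrix with stationary distribution $p_q$.

Define the *conductance* $h(\lambda)$ of $\Phi$ as the largest $h\le1$ such that

$$\pi_q(A\times A^c)\ge h\,p_q(A)\,p_q(A^c)\qquad\text{for all }q\text{ and all }A\subset\mathcal X.$$

By Eq. (3), $h(\lambda)\ge\lambda/k^2$. Say that $I$ *crosses* $A$ if it meets both $A$ and $A^c$. We will estimate the conductance through the inequalities

$$\pi_q(A\times A^c)\ge k^{-2}\Pr(I\text{ crosses }A),\qquad p_q(A)\le\Pr(I\text{ meets }A).\tag{4}$$

The algorithm uses batches of length $\tau=\lceil(k/h(\lambda))\log(kT^2)\rceil$ and a learning rate $\eta=\sqrt{\tau\log T/T}$. At the start of batch $j$ it computes

$$q_j=\arg\min_q\ \ \eta\sum_{i\le j-2}\langle q,\hat\ell_i\rangle-\sum_\phi\log q(\phi).$$

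Note that the most recent batch is left out. Write $\pi_j,p_j,Q_j$ for the objects defined by $q_j$. The player starts from $X_0\sim p_1$ and draws $X_t\sim Q_j(X_{t-1},\cdot)$ on every round of batch $j$, without restarting between batches. At the end of the batch it forms the estimates

$$\hat\ell_j(\phi)=\frac1\tau\sum_{t\in\text{batch }j}f_t(w_t)\,\frac{(\phi\pi_j)(w_t)}{\pi_j(w_t)} .$$

**Theorem 3.** *For $1/T\le\lambda\le1/2$, the policy $\Phi$-regret of this algorithm against any $1$-memory-bounded adversary is*

$$O\Big(\lambda T+\sqrt{T/h(\lambda)}\,\log T\Big).$$

*In particular, if $h(\lambda)=\Omega(\lambda^\theta)$ as $\lambda\to0$, where $\theta\in[0,1]$, then $R_T=\tilde O\big(T^{(1+\theta)/(2+\theta)}\big)$.*

*Proof.* We may assume that $\eta\le1/(16N)$, since otherwise the bound is of order at least $T$. Pad the last batch with zero losses. There are then $J$ batches, with $J\tau\le2T$. Eq. (3) gives $\pi_j-\lambda/k^2\le\sum_\phi q_j(\phi)\phi\pi_j\le2\pi_j$, and therefore

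$$\sum_{t\in\text{batch }j}\Big(f_t(w_t)-\frac{\lambda}{k^2\pi_j(w_t)}\Big)\ \le\ \tau\langle q_j,\hat\ell_j\rangle\ \le\ 2\tau.\tag{5}$$

*Step 1: the weights change slowly.* We show by induction that, coordinatewise,

$$q_{j+1}\le2q_j\qquad\text{and}\qquad|\log(q_{j+1}/q_j)|\le16N\eta.\tag{6}$$

For $j=1$ both distributions are uniform. Assume Eq. (6) for $j$, and put $q=q_{j+1}$ and $q'=q_{j+2}$. The optimality conditions give a scalar $\nu$ such that

$$q(\phi)/q'(\phi)=1+\eta q(\phi)\hat\ell_j(\phi)-\nu q(\phi)\qquad\text{for all }\phi.$$

By Eqs. (5) and (6), the middle term lies in $[0,4\eta]$. Multiplying by $q'(\phi)$ and summing shows that $0\le\nu\langle q,q'\rangle\le4\eta$. In particular $\nu\ge0$, so $q/q'\le1+4\eta\le2$ and $\langle q,q'\rangle\ge1/(2N)$. It follows that $\nu\le8N\eta$ and $q/q'\ge1-8N\eta\ge1/2$, which completes the induction.

By Eq. (3), $p_q$ is also stationary for the matrix with entries $\lambda/k+(1-\lambda)\,q\{\phi:\phi(x)=y\}$. The Markov chain tree theorem (Anantharam & Tsoucas, 1989) says that $p_q(x)$ is proportional to the sum, over spanning trees directed toward $x$, of the product of the $k-1$ corresponding entries. Hence Eq. (6) implies $|\log(p_{j+1}/p_j)|\le32kN\eta$.

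*Step 2: the chain mixes within a batch.* Fix $q$, drop it from the notation, and write $h=h(\lambda)$. Given a function $v$, number the actions so that $v_1\le\dots\le v_k$, and let $A_l=\{1,\dots,l\}$. By Cauchy–Schwarz and the definition of $h$,

$$\begin{aligned}\mathrm{Var}_p(v)&=\sum_{x<y}p(x)p(y)(v_y-v_x)^2\le k\sum_{l<k}(v_{l+1}-v_l)^2\,p(A_l)p(A_l^c)\\&\le\frac kh\sum_{l<k}(v_{l+1}-v_l)^2\,\pi(A_l\times A_l^c)\le\frac kh\sum_{x<y}\pi(x,y)(v_y-v_x)^2 .\end{aligned}$$

The last sum is the Dirichlet form of $Q$, so the spectral gap is at least $h/k$. The matrix $\pi$ is an average of matrices of the form $uu^\top$, so $Q$ has no negative eigenvalue. Since $\min_xp(x)\ge\lambda/k\ge1/(kT)$, the spectral decomposition gives

$$\left|\frac{Q^\tau(x,y)}{p(y)}-1\right|\le\frac{e^{-\tau h/k}}{\min_xp(x)}\le\frac1T .$$

*Step 3: the estimates are nearly unbiased.* Let $\mathcal H_j$ be the history through batch $j$, taken to be trivial for $j\le0$. Both $q_{j-1}$ and $q_j$ are determined by $\mathcal H_{j-2}$. Put $\epsilon=32kN\eta+2/T$.

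For $j\ge3$, Steps 1 and 2 show that the conditional law of the last action of batch $j-1$, given $\mathcal H_{j-2}$, lies pointwise between $e^{-\epsilon}p_j$ and $e^{\epsilon}p_j$. Applying $Q_j$ preserves these bounds. Thus, for every round $t$ of batch $j$,

$$e^{-\epsilon}\pi_j(w)\le\Pr(w_t=w\mid\mathcal H_{j-2})\le e^{\epsilon}\pi_j(w).$$

This also holds for $j=1,2$, when the chain is stationary. We draw two conclusions. First, $\mathbb E[1/(k^2\pi_j(w_t))]\le e^\epsilon=O(1)$, so Eq. (5) gives

$$\mathbb E\sum_tf_t(w_t)\le\tau\,\mathbb E\sum_j\langle q_j,\hat\ell_j\rangle+O(\lambda T).\tag{7}$$

Second, summand $t$ of $\tau\hat\ell_j(\phi)$ has conditional mean at most $e^\epsilon\langle\phi\pi_j,f_t\rangle$, while $f_t(\phi w_t)$ has conditional mean at least $e^{-\epsilon}\langle\phi\pi_j,f_t\rangle$. Hence, for every $\phi$,

$$\tau\,\mathbb E\sum_j\hat\ell_j(\phi)\le\mathbb E\sum_tf_t(\phi w_t)+O(\epsilon T).\tag{8}$$

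*Step 4: the regret.* Fix $\phi$. Let $q^\circ$ mix the point mass at $\phi$, with weight $1-1/T$, and the uniform distribution, with weight $1/T$. Since $q_{j+2}$ minimizes the regularized loss through batch $j$, induction on $J$ gives the be-the-leader inequality

$$\sum_j\langle q_{j+2},\hat\ell_j\rangle\le\sum_j\langle q^\circ,\hat\ell_j\rangle+\frac{N\log(NT)}\eta .$$

By Eqs. (5) and (6), replacing $q_{j+2}$ with $q_j$ adds at most $64N\eta$ to each term on the left. Combining this with Eqs. (7) and (8) bounds the regret to $\phi$ by $O(\lambda T+\eta T+\tau\log T/\eta+1)$, which is the first claim. For the second, take $\lambda=T^{-1/(2+\theta)}$. □

## 3. Applying the Bounds

We use one elementary fact repeatedly. If $\omega\in\langle\Psi\rangle$ has a minimal image $S$ and $\omega'\in\langle\Psi\rangle$ is arbitrary, then $\omega'(S)$ is a minimal image, and the image of $\omega\circ\omega'$ is exactly $S$. Both statements hold because no image is smaller than $S$.

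Our first application determines when mini-batching has the optimal exponent.

**Theorem 4** (Families with exponent $2/3$). *If some subfamily of $\Phi$ is split, then $R_T=\tilde\Theta(T^{2/3})$. Otherwise $R_T=O(T^{2/3-c})$ for some $c>0$.*

*Proof for a split subfamily.* The upper bound is Thm. 3 with $\theta=1$. For the lower bound we verify the conditions of Thm. 2. Let $\Psi$ be split by $A$, let $q^0$ be uniform on $\Psi$, and write $Ps=\sum_\psi q^0(\psi)\,s\circ\psi$.

Let $\mathcal S$ be the space of functions on $\mathcal X$ that are constant on each minimal image of $\Psi$. It is closed under $s\mapsto s\circ\psi$ for $\psi\in\Psi$, and hence under $P$. A composition of $n$ independent draws from $q^0$ has a minimal image, except with probability exponentially small in $n$. So for $s\in\mathcal S$ the nested intervals $[\min P^ns,\max P^ns]$ shrink exponentially fast to a point $\mu(s)$. The functional $\mu$ is linear, fixes constants, and satisfies $\mu(Ps)=\mu(s)$.

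There exist $s\in\mathcal S$ and $\psi\in\Psi$ with $\mu(s\circ\psi)\ne\mu(s)$. Otherwise $\mu(\mathbf 1_A\circ\omega)$ would be the same for all $\omega\in\langle\Psi\rangle$. That is impossible, because $\mathbf 1_A\circ\omega$ is identically $1$ for some $\omega$ and identically $0$ for another. Changing the sign of $s$ if necessary, we may assume that $r=Ps-s\circ\psi$ has $\mu(r)>0$.

Let $\mathbf e_\psi$ be the point mass at $\psi$. For a small constant $\zeta>0$, set

$$q^\pm=q^0\pm\zeta(\mathbf e_\psi-q^0),\qquad v=-\zeta\sum_{n\ge0}\big(P^nr-\mu(r)\big).$$

Condition 2 holds at every action, because

$$D_+(v+s)+D_-(v-s)=2(v-Pv)+2\zeta r=2\zeta\mu(r)>0.$$

Let $B$ consist of the pairs $(x,y)$ such that no minimal image contains both $x$ and $y$. Condition 1 holds because $s\in\mathcal S$. Let $g(w)$ be the expected number of independent maps from $q^0$ that must be applied to $w$ before it lies outside $B$. This number is finite, and $D_{q^0}g=1$ on $B$. For small enough $\zeta$ we therefore have $D_\pm g\ge1/2$ on $B$. Every map in $\Psi$ sends $B^c$ into itself, and $g$ vanishes there, so $D_\pm g=0$ on $B^c$. This is condition 3 with $c=1/2$ and $\lambda=0$, and Thm. 2 gives $R_T=\Omega(T^{2/3}/\log T)$.

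*Proof when no subfamily is split.* Put $L=k^k$, so that for any $\Psi$ each element of $\langle\Psi\rangle$ is a composition of at most $L$ members of $\Psi$. Put $\rho=(L+2)^{-N}$. We show that $h(\lambda)=\Omega(\lambda^{1-\rho})$. Thm. 3 then gives the exponent $(2-\rho)/(3-\rho)<2/3$.

Fix $q$ and a nonempty proper subset $A$, and let $\lambda$ be so small that $\lambda^\rho\le1/N$. Define $\delta_0=\lambda^\rho$ and $\delta_{i+1}=\delta_i^{L+2}$, so that $\delta_N=\lambda$. The largest weight of $q$ is at least $\delta_0$, so one of the $N$ intervals $[\delta_{i+1},\delta_i)$, $0\le i<N$, contains no weight. Call its right endpoint $\delta$, and let $\Psi=\{\phi:q(\phi)\ge\delta\}$. Then $\Psi$ is nonempty, and

$$\delta\le\lambda^\rho,\qquad\lambda+q(\Phi\setminus\Psi)\le(N+1)\delta^{L+2}.\tag{9}$$

Since $\Psi$ is not split, either one of its minimal images crosses $A$, or all of them lie on the same side.

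In the first case, write the crossing image as $\omega(\mathcal X)$ for a word $\omega$ of length at most $L$ over $\Psi$. The set $I$ equals this image whenever the word $\phi_1\cdots\phi_K$ begins with $\omega$ and continues with letters of $\Psi$ only. This event has probability at least

$$\Big(\frac\delta2\Big)^L\frac{\lambda}{\lambda+q(\Phi\setminus\Psi)}=\Omega(\lambda/\delta^2).$$

By Eqs. (4) and (9), $\pi_q(A\times A^c)=\Omega(\lambda^{1-\rho})$.

In the second case, assume by symmetry that all minimal images lie in $A^c$. Fix a word of length exactly $L$ over $\Psi$ whose image is minimal, and put $n=L\lceil\delta^{-L-1}\rceil$. By Eq. (9), except with probability $O(\delta)$, we have $K\ge n$ and $\phi_1,\dots,\phi_n\in\Psi$. Divide these $n$ letters into consecutive groups of $L$. Except with probability $(1-\delta^L)^{n/L}\le e^{-1/\delta}\le\delta$, one group spells the fixed word.

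When all of these events occur, $I$ is contained in a minimal image of $\Psi$ and misses $A$. Thus $p_q(A)=O(\delta)=O(\lambda^\rho)$, and $\pi_q(A\times A^c)\ge\lambda/k^2=\Omega(\lambda^{1-\rho}p_q(A))$. In both cases the constants do not depend on $q$ or $A$. □

The three classical families all fall on the hard side.

**Corollary 1** (External, internal and swap regret). *If some composition of maps in $\Phi$ is constant, and no action is fixed by all of $\Phi$, then $R_T=\tilde\Theta(T^{2/3})$. This applies to policy external, internal and swap regret for every $k\ge2$.*

*Proof.* The minimal images are singletons. If there were only one, its element would be a common fixed point. So there are at least two, and $\Phi$ is split. For internal regret, $\Phi$ consists of the maps that replace one action $y$ by another action $y'$. Composing these over all $y$, with $y'$ fixed, gives a constant map. □

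The lower bound for internal regret does not follow by comparison with external regret, as it would for standard regret. Suppose that the player cycles through three actions, and that the loss is $1$ unless the last three actions coincide, in which case it is $0$. Its policy external regret is linear, but no replacement of a single action gains anything after the second round.

For families that are closed under composition we obtain a complete classification.

**Corollary 2** (Families closed under composition). *Suppose that $\phi\circ\psi\in\Phi$ for all $\phi,\psi\in\Phi$. Then*

$$R_T=\begin{cases}0&\text{if }\Phi\text{ is balanced},\\ \tilde\Theta(T^{2/3})&\text{if two maps in }\Phi\text{ have disjoint ranges},\\ \tilde\Theta(\sqrt T)&\text{otherwise.}\end{cases}$$

*Proof.* The first case is Thm. 1. If $\phi$ and $\psi$ have disjoint ranges, then $\{\phi,\psi\}$ is split by $A=\phi(\mathcal X)$, and Thm. 4 applies.

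Otherwise any two possible values of $I$ intersect. Given $A$, it is then impossible that one value lies inside $A$ and another inside $A^c$. Say that none lies inside $A$. Then $I$ crosses $A$ whenever it meets $A$, and Eq. (4) gives $h(\lambda)\ge1/k^2$. Now apply Thms. 1 and 3. □

For example, let an action be a pair $(c,y)$, consisting of a task $c$ and a method $y$, both chosen by the player. A rule $u$ assigns a method to each task, and the map $(c,y)\mapsto(c,u(c))$ keeps the player's tasks while following the rule. Any set of rules gives a family that is closed under composition. The rate is $0$ if all the rules agree on some task, $\tilde\Theta(T^{2/3})$ if two rules disagree on every task, and $\tilde\Theta(\sqrt T)$ otherwise.

The last part of the proof also covers the maps $\phi_\pm$ from the introduction. They are not balanced, and the range of every composition contains $0$, so their rate is $\tilde\Theta(\sqrt T)$.

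Without closure under composition, the trichotomy fails. Fix integers $a,b\ge1$, and divide the line $\mathcal X=\{-a-b,\dots,b+2\}$ into three blocks,

$$O=\{-a-b,\dots,-b-1\},\qquad M=\{-b,\dots,b\},\qquad E=\{b+1,b+2\}.$$

Write $o=-a-b$, and let $\Phi_{a,b}$ consist of the following three nondecreasing maps, where $\operatorname{sign}(0)=0$.

| | $x\in O$ | $x\in M$ | $x\in E$ |
|---|---|---|---|
| $\alpha(x)$ | $o$ | $-b$ | $b+1$ |
| $\beta(x)$ | $o$ | $b$ | $b+2$ |
| $\gamma(x)$ | $x+1$ | $x-\operatorname{sign}(x)$ | $x$ |

To compare $\alpha$ with $\beta$, the player can travel between their ranges through $0$ or through $o$. When $\gamma$ has weight $\delta$, the first route is available at a rate of order $\delta^b$, and each use of the second costs regret of order $\delta^a$. The adversary balances these effects by choosing $\delta$ as a power of $T$.

**Theorem 5** (Every rational exponent). *For all integers $a,b\ge1$,*

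$$R_T(\Phi_{a,b},1)=\tilde\Theta\Big(T^{\frac{a+2b}{2a+3b}}\Big).$$

*Every rational $e\in(1/2,2/3)$ arises in this way, by taking $b/a=(2e-1)/(2-3e)$.*

*Proof of the upper bound.* Put $\theta=b/(a+b)$. By Thm. 3 it suffices to show that $h(\lambda)=\Omega(\lambda^\theta)$. Fix $q$, and let $\lambda$ be so small that $\delta_*=\lambda^{1/(a+b)}\le1/2$. We claim that some action $z$ satisfies

$$\Pr(x\in I,\ z\in I)=\Omega(\lambda^\theta)\,\Pr(x\in I)\qquad\text{for both }x\in E.\tag{10}$$

Note that all three maps send each of $E$, $E^c$ and $M$ into itself.

If $q(\gamma)\ge\delta_*$, take $z=0$. With probability at least $(\delta_*/2)^b=2^{-b}\lambda^\theta$, the word begins with $b$ copies of $\gamma$. Given this event, $W=\gamma^b\circ W'$, where $W'$ is distributed like $W$. Then $0\in I$, because $\gamma^b(M)=\{0\}$. Also, $x\in I$ exactly when $x\in W'(\mathcal X)$. This proves Eq. (10).

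If $q(\gamma)<\delta_*$, take $z=o$. Call a word *safe* if it does not contain $a$ consecutive copies of $\gamma$. A safe word sends $o$ into $O$. With $n=\lfloor\delta_*^{-a}/2\rfloor$ we have $\Pr(K\le n)\ge1-e^{-\lambda^\theta/2}\ge\lambda^\theta/4$. Given $K\le n$, the word is unsafe with probability at most $n\delta_*^a\le1/2$. So the word is safe with probability at least $\lambda^\theta/8$.

Both $b+1$ and $o$ belong to $I$ if the word is empty, or if $W=\alpha\circ W'$ with $W'$ safe. Hence

$$\Pr(b+1\in I,\ o\in I)\ge\lambda+q(\alpha)\lambda^\theta/16 .$$

On the other hand, $b+1\in I$ requires that the initial run of $\gamma$'s be followed by $\alpha$ or by the end of the word. So

$$\Pr(b+1\in I)\le\sum_{i\ge0}q(\gamma)^i\big(\lambda+q(\alpha)\big)\le2\big(\lambda+q(\alpha)\big).$$

The same argument with $\beta$ applies to $b+2$, and Eq. (10) follows.

Now fix $A$, and assume by symmetry that $z\notin A$. The set $I$ always meets $E$, and it crosses $A$ whenever it contains both $z$ and a point of $E\cap A$. Therefore

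$$\Pr(I\text{ meets }A)\le\Pr(I\text{ crosses }A)+\sum_{x\in E\cap A}\Pr(x\in I)=O(\lambda^{-\theta})\Pr(I\text{ crosses }A).$$

By Eq. (4), $h(\lambda)=\Omega(\lambda^\theta)$.

*Proof of the lower bound.* Let $\delta\in(0,1/4]$. Let $q^+$ put weight $1-\delta$ on $\alpha$, let $q^-$ put weight $1-\delta$ on $\beta$, and let both put weight $\delta$ on $\gamma$. Define $s=0$ on $O$, $s(x)=\operatorname{sign}(x)$ on $M$, $s(b+1)=-1$ and $s(b+2)=1$. Take $v=0$ and $B=\{(x,y):s(x)s(y)\ne1\}$.

Condition 1 of Thm. 2 is immediate. Condition 2 holds with $d=1$, because for $y\notin O$,

$$D_+s(y)-D_-s(y)=(1-\delta)\big(s(\beta y)-s(\alpha y)\big)=2(1-\delta).$$

For condition 3, define

$$G(-b-i)=1-\delta^i\ \ (1\le i\le a),\qquad G(x)=\delta^a\big(\delta^{|x|}-\delta^b\big)\ \ (x\in M),\qquad G=0\text{ on }E .$$

Note that $G(\pm b)=0$, so the first formula also holds for $i=0$. Substitution gives, for both signs,

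$$D_\pm G(x)=\begin{cases}(1-\delta)\delta^a&x\in O,\\(1-\delta)(\delta^a-\delta^{a+b})&x=0,\\-(1-\delta)\delta^{a+b}&x\in M\setminus\{0\},\\0&x\in E.\end{cases}$$

Thus $D_\pm G\ge(1-\delta)\delta^a\,\mathbf 1_{\{s=0\}}-\delta^{a+b}$.

Let $\chi(x,y)$ be the indicator that $s(x)s(y)=-1$. The maps $\alpha$ and $\beta$ send every pair to a pair with $\chi=0$. If $s(x)\neq0$, then $s(\gamma x)\in\{0,s(x)\}$. Hence $D_\pm\chi(x,y)$ is at least $1-\delta$, at least $-\delta$, or equal to $0$, according as $s(x)s(y)$ is $-1$, $0$ or $1$. The function

$$g(x,y)=G(x)+G(y)+\delta^a\chi(x,y)$$

is therefore bounded by $3$ and satisfies

$$D_\pm g\ge(1-2\delta)\delta^a\,\mathbf 1_B-2\delta^{a+b}.$$

Take $\delta=(T\log^4T)^{-1/(2a+3b)}$. For large $T$ we have $\delta\le1/4$ and $\delta^a/2\ge T^{-1/2}$. Thm. 2 then applies with $C=3$, $c=\delta^a/2$ and $\lambda=2\delta^{a+b}$, and gives

$$R_T\ge\Omega\big(\delta^{a/3}T^{2/3}/\log T\big)-O\big(\delta^{a+b}T+1\big).$$

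The ratio of the second term to the first is $O(\log^{-1/3}T)$, and the first is $\tilde\Omega(T^{(a+2b)/(2a+3b)})$. □

The maps $\alpha\circ\gamma^a$ and $\beta\circ\gamma^a$ have disjoint ranges, so closing $\Phi_{a,b}$ under composition raises its exponent to $2/3$. Against oblivious adversaries, closing a family never changes the exponent: the rate is $0$ for balanced families and $\Theta(\sqrt T)$ for all others.

## 4. Extensions

We now remove the restriction $m=1$, and then consider the cost of checking the condition in Thm. 4.

### 4.1. Longer Memory

Longer memory amounts to a change in the unit of time.

**Theorem 6.** *Let $1\le m\le T$ and $l=\lceil m/2\rceil$. Then*

$$l\,R_{\lfloor T/l\rfloor}(\Phi,1)\ \le\ R_T(\Phi,m)\ \le\ m\,R_{\lceil T/m\rceil}(\Phi,1).$$

*Proof.* The upper bound uses the mini-batching of Arora et al. (2012). Repeat each action $m$ times, and report the total loss of each batch divided by $m$. The reported loss depends only on the actions of the current and previous batches. Applying $\phi$ commutes with repeating actions, so the regret is exactly $m$ times the regret in a $1$-memory-bounded game of length $\lceil T/m\rceil$.

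For the lower bound, take a $1$-memory-bounded sequence $(F_j)$ of length $\lfloor T/l\rfloor$, and let $t_j=(j-1)l+1$. On each of the rounds $t_j,\dots,t_j+l-1$, assign the loss $F_j(x_{t_{j-1}},x_{t_j})$. Assign loss $0$ to any remaining rounds. This adversary has memory at most $2l-1\le m$. Any player for the long game can be simulated in the short game, by playing its actions from the rounds $t_j$ and repeating each observation $l$ times. The regret in the long game is exactly $l$ times the regret of this simulation. □

All the results of Sec. 3 therefore hold for every fixed $m\ge1$. More generally, a rate of $\tilde\Theta(T^e)$ for $m=1$ becomes $\tilde\Theta(m^{1-e}T^e)$, uniformly over $1\le m\le T$. Here Thm. 1 supplies the lower bound when $T/m$ is bounded. Taking $m=T$ shows that unbounded memory forces linear policy $\Phi$-regret exactly when $\Phi$ is not balanced. This extends the impossibility theorem of Arora et al. (2012) from constant maps to all families.

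### 4.2. Recognizing the Hard Families

For families closed under composition, Cor. 2 recognizes the exponent $2/3$ by comparing ranges in pairs. For general families the problem is intractable unless $\mathrm P=\mathrm{NP}$.

**Theorem 7.** *Given the tables of the maps in $\Phi$, it is NP-complete to decide whether $R_T(\Phi,1)=\tilde\Theta(T^{2/3})$.*

*Proof.* By Thm. 4, the question is whether some subfamily is split. Given a candidate $\Psi$, form the directed graph on $\mathcal X^2$ with edges $w\to\psi w$ for $\psi\in\Psi$. Call a pair *recurrent* if it can be reached from every pair that it can reach.

A pair is recurrent exactly when some minimal image contains both of its coordinates. Indeed, a recurrent pair can be mapped into a minimal image and then back to itself, so it lies in a minimal image. Conversely, suppose that $x,y$ lie in a minimal image $S=\omega(\mathcal X)$. For any $\omega'\in\langle\Psi\rangle$, the map $\omega\circ\omega'$ permutes $S$, so some positive power of it fixes $(x,y)$.

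The recurrent pairs can be found in polynomial time. Regard them as the edges of a graph on the actions that occur in them. Then $\Psi$ is split exactly when this graph is disconnected, so the problem is in NP.

For hardness, take a formula in conjunctive normal form. The actions are:

- two signs, $+$ and $-$;
- a hub $z$, and a tagged sign $(\sigma,\ell)$ for each sign $\sigma$ and each $\ell$ that is a literal or the symbol $*$;
- an action $o_C$ for each clause $C$.

For each sign $\sigma$, the map $\alpha_\sigma$ sends both signs to $\sigma$, sends the hub and all tagged signs to $(\sigma,*)$, and fixes every $o_C$. For each literal $\ell$, the map $\gamma_\ell$ fixes the signs and the hub. It sends $(\sigma,\neg\ell)$ to $z$ and every other $(\sigma,\ell')$ to $(\sigma,\ell)$. It sends $o_C$ to $+$ if $\ell\in C$, and fixes $o_C$ otherwise.

A subfamily with a common fixed point is not split, since that point belongs to every image. So a split subfamily must contain $\alpha_+$, $\alpha_-$, and a literal from every clause. Consider any $\Psi$ with these members. Every image contains a sign, and also contains the hub or a tagged sign. Applying all the literal maps of $\Psi$ and then $\alpha_\sigma$ gives the image $\{\sigma,(\sigma,*)\}$, which is therefore minimal. The minimal images are exactly the sets reachable from these two.

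If $\Psi$ contains no complementary literals, the hub is never reached. All minimal images then have the form $\{\sigma,(\sigma,\ell)\}$, and the sign splits them. If $\Psi$ contains complementary literals, then $\{+,z\}$ and $\{-,z\}$ are minimal images. Since every minimal image contains a sign, $\Psi$ is then not split. So a split subfamily exists exactly when the formula is satisfiable. □

## 5. Discussion

Against an oblivious adversary, every family that requires learning has exponent $1/2$. With one round of memory, the exponent depends on how the transformations compose. We characterized the families for which the mini-batching exponent $2/3$ is optimal, classified all families that are closed under composition, and showed that every rational exponent in $[1/2,2/3]$ occurs.

We have not determined the exponent of every family. For a general unbalanced family with no split subfamily, our results place the regret between $\Omega(\sqrt T)$ and the bound of Thm. 3, and we do not claim that this bound is always tight. It remains open whether an exponent always exists and whether it is always rational. We have also made no attempt to optimize the logarithmic factors or the dependence on $k$ and $|\Phi|$.
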